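# SAFE PROBING BEFORE THE FIRST HAND: A THREE-HALVES LAW FOR CERTIFIED EXPLOITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that probes an opponent sees its own decisions and payoffs, while much of what the opponent held and did stays hidden. A recent theorem turns such censored records into a safe response and a valid lower bound on its value through one linear program (LP-R). It does not bound the distance from that certificate to the best safe value, and it leaves the choice of probe open. This paper settles both questions in the worst case over games, up to a logarithm. In every finite perfect-recall two-player zero-sum game with observed payoffs in $[0,1]$, convex programs of polynomial size produce one safe probe, fixed before any data and without an opponent model. After $n$ hands, LP-R over one interval per hero sequence certifies the best safe value to within

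$$O\Big(\sqrt{\min\{N,\,r^{3/2}\}\,\log(2N/\alpha)/n}\Big)$$

at coverage $1-\alpha$. Here $N$ counts hero sequences and $r$ is the rank of the payoff matrix. The bound holds at every exploitability budget, including zero. The exponent $3/2$ is optimal: on games built from projective planes, no stack of pre-data probes and no rule for reading its records does better. Measured by the size of the opponent's tree, the leading cost becomes linear if the probe may be revised once or if the censoring is lifted.

## 1 INTRODUCTION

An agent that wants to exploit an unknown opponent must decide how to play before it knows what it is looking for. It commits to a probe, collects a record of each hand, and then deploys a response. Both plans must stay within an exploitability budget $\varepsilon$. The records are censored, so hands that expose a weakness can look exactly like hands that carry no information. The opponent's own play decides where the uninformative hands fall.

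Anonymous (2026, Theorem 6.8) shows how to act on such records. One linear program, LP-R, maximizes the worst-case value of a safe plan over a confidence set of opponents, and its optimum is a finite-sample lower bound on the deployed value. That theorem guarantees validity only. With its confidence set, a box on the terminal-cell frequencies, the certificate can stay at the game value for an arbitrarily large sample in a game of rank two (Proposition 4.2). The same paper lists pre-data probe selection as an open problem.

We add an optimal tightness guarantee to that theorem and keep its scope, its deterministic safety, and its single deployment LP. To come within $\delta$ of the best safe value, standard approaches use about $N/\delta^2$ hands if hero sequences are treated separately, and about $r^2/\delta^2$ hands if the game is treated as a linear bandit. The correct order for a pre-data probe is $\min\{N,r^{3/2}\}/\delta^2$, up to a logarithm. The rank is at most the number of opponent sequences, however large the hero's tree is.

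The argument has three parts.

- **We construct** a safe probe that is informative against all opponents at once. It averages two designs, one of which comes from a matrix-valued version of the exploitability certificate (Theorem 5.5).
- **We certify** the best safe value at the stated rate. The confidence set bounds the value of every safe deployment simultaneously, including the one that LP-R selects (Theorem 6.2).
- **We prove** a matching lower bound for all pre-data stacks (Theorem 4.1), and show that the exponent $3/2$ needs both commitment and censoring (Section 7).

Optimality here is over games with given size parameters. We do not claim it for each individual game, and the constants are not tuned for small games such as Leduc Hold'em.

## 2 Related Work

The closest work is Anonymous (2026), whose observation model and deployment program we reuse. Guo (2026) matches upper and lower bounds on the cost of estimating one censored action probability with safe probes, under reveal and factorization conditions. That work also designs a max–min audit over a finite probe library. Our guarantee concerns the best safe value and needs no reveal condition. Davis et al. (2019) derive linear constraints on the opponent from probes with no safety requirement. CS-RNR (Li & Huang, 2026) certifies the exploitability of a learned response.

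Rates linear in the hero's tree are known for adaptive, unconstrained play (Bai et al., 2022; Fiegel et al., 2023). For linear bandits, Maiti et al. (2026) determine the cost of a fixed design through a Gaussian width, whose square can be quadratic in the dimension. A game record differs from a bandit reward in that it also shows which hero sequence occurred, with a noise level that the opponent controls.

Several tools are classical. Lemma 5.2 is the determinant argument of Lewis (1978; 1979), applied to the norm defined by the safe plans. Lemma 5.4 is the argument of Kiefer & Wolfowitz (1960), and the bound in terms of $N$ is a coverability argument (Amortila et al., 2024). Optimizing a design jointly with its estimator follows Sagnol (2011). Replacing scalar certificates by matrices follows Ben-Tal & Nemirovski (2002). We also use median-of-means estimation (Lugosi & Mendelson, 2019) and Assouad's method (Tsybakov, 2009). To our knowledge, the $r^{3/2}$ design bound and the games that attain it are new.

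## 3 Preliminaries

The game is finite, known, two-player and zero-sum, with perfect recall. In sequence form (von Stengel, 1996), the hero's plans are $X=\{x\ge0: Ex=e\}$ and the opponent's are $Y=\{y\ge0: Fy=f\}$, indexed by the sequence sets $S_1$ and $S_2$. A terminal $t$ has chance weight $p(t)$, last sequences $a_t$ and $b_t$, and hero payoff $u(t)$. We rescale so that $u(t)\in[0,1]$ and set

$$A[a,j]=\sum_{t:\,a_t=a,\ b_t=j}p(t)u(t).$$

The record of a hand is its *cell* in a fixed partition of the terminals. We require only that the cell determine $a_t$ and $u(t)$. The opponent uses one unknown plan $y^*$, with fresh randomness in every hand.

Let $v^*$ be the game value and $\mathrm{expl}(x)=v^*-\min_{y\in Y}x^TAy$. Fix $\varepsilon\ge0$. By LP duality, a plan $x\in X$ lies in the safe polytope $P=\{x\in X:\mathrm{expl}(x)\le\varepsilon\}$ exactly when

$$\exists q:\quad F^Tq\le A^Tx,\qquad f^Tq\ge v^*-\varepsilon. \tag{1}$$

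The *best safe value* is $V(y)=\max_{z\in P}z^TAy$.

**Theorem 3.1** (LP-R; Anonymous, 2026, Theorem 6.8)**.** *If $U=\{y\in Y:Gy\le g\}$ is nonempty, then $\max_{x\in P}\min_{y\in U}x^TAy$ is at least $v^*$ and is attained by the linear program*

$$\max\ f^T\lambda+g^T\mu\quad\text{s.t.}\quad x\in X,\ \ (1),\ \ F^T\lambda+G^T\mu\le A^Tx,\ \ \mu\le0 .$$

Write $\hat x$ for the plan it returns and $\hat R$ for its value. If $U$ is empty, $\hat x$ is a Nash plan and $\hat R=v^*$.

**Definition 3.2** (Size parameters)**.** Let $S$ be the set of hero sequences that have a nonzero row in $A$ and positive weight in some safe plan. We assume $S\neq\emptyset$, since otherwise every safe value is zero. Let $N=|S|$, and let $r\le\min\{N,|S_2|\}$ be the rank of these rows. For $\nu\in\mathbb R^S_{\ge0}$ put $\|\nu\|=\max_{z\in P}\sum_{a\in S}z_a\nu_a$. Define

$$\nu^0_a=\max_{y\in Y}(Ay)_a,\qquad \rho=\max\{1,\|\nu^0\|\},\qquad D=\min\{N,\ r\rho,\ r^{3/2}\}.$$

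Sums over hero sequences run over $S$ unless marked otherwise, and $|\cdot|$ is the Euclidean norm. We write $\theta_a=(Ay^*)_a$, so that $0\le\theta\le\nu^0$ and $\|\theta\|=V(y^*)\le1$.

The parameter $\rho$ measures how freely the opponent can move payoff mass between hero sequences. It never exceeds $r$ (Lemma 5.2). In poker with a fixed public betting tree it is at most $\sum_tp(t)$, which is at most the number of terminal betting lines, whatever the deck.

## 4 Censored Hands Can Mask a Weakness

A *pre-data stack* is a list of $n$ plans in $X$, one per hand, chosen before play and possibly at random. The following game forces every stack to spread its hands thinly.

Take a disjoint union of projective planes of order $d$, with $M$ lines and $M$ points in total. Each line has $s=d+1$ points, each point lies on $s$ lines, and two lines of one plane meet in exactly one point. The opponent may first quit, which pays the hero $0$. Otherwise the hero secretly picks a line $\ell$. The opponent is then dealt one of two private types, each with probability $1/2$.

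- **Signal type.** Both players see a uniform point $i\in\ell$. They choose signs simultaneously, and the hero receives $1$ if the signs agree and $0$ otherwise.
- **Decoy type.** The opponent secretly picks a line $\ell^*$. If $\ell^*=\ell$, the hand ends with payoff $1$. If the lines lie in different planes, it ends with payoff $1/2$. Otherwise the hero sees their common point and chooses a sign, and a fair coin pays $0$ or $1$.

The record consists of the hero's choices, the point if one was shown, and the payoff.

Against a fixed decoy $\ell^*$, the hero should play $\ell^*$ and must learn the opponent's signs on it. Other lines also visit the points of $\ell^*$, but each meets $\ell^*$ exactly where its decoy hands land.

**Theorem 4.1** (Pre-data lower bound)**.** *There is an absolute constant $c>0$ with the following property. Let $N_0\ge49$, $r_0\ge21$, $\rho_0\ge2$, and $D_0=\min\{N_0,r_0\rho_0,r_0^{3/2}\}$. Some game has $N\le N_0$, $r\le r_0$, $|S_2|\le r_0+3$ and $\rho\le\rho_0$ at every $\varepsilon\ge0$. In this game, for every $n$, every pre-data stack, and every rule mapping the stack and its records to a plan $\hat x$, some opponent $y^*$ satisfies*

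$$\Pr\Big(V(y^*)-\hat x^TAy^*\ \ge\ c\min\{1,\sqrt{D_0/n}\}\Big)\ \ge\ \tfrac27 .$$

The bound concerns the true deployed value, so it applies to every form of certificate. The cell box of Anonymous (2026, Theorem 6.9(d)) can fall far short of it.

**Proposition 4.2** (The cell box has no rate in the rank)**.** *For every $n\ge2$ there is a game with $\varepsilon=1/2$, $r=2$ and $N=8n^2$, and an opponent with $V(y^*)=v^*+1/2$, such that the following holds. For every stack of $n$ hands, LP-R over the cell box returns $\hat R=v^*$ with probability at least $7/8$.*

On the same games, Theorem 6.2 gives a gap of $O(\sqrt{\log(n/\alpha)/n})$.

## 5 Pre-Data Probe Selection

Choose a rank factorization, so that $(Ay)_a=\psi_a^T\vartheta(y)$ for $a\in S$. Here $\vartheta$ is linear, and the vectors $\psi_a$ are nonzero and span $\mathbb R^r$. Given $h\in\mathbb R^S$, extended by zero, the *score* of a hand is $u(t)h_{a_t}$. Under a probe $x$, since $u^2\le u$,

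$$\mathbb E[u(t)h_{a_t}]=\sum_ax_ah_a\theta_a,\qquad \mathbb E[(u(t)h_{a_t})^2]\le\sum_ax_a\theta_ah_a^2. \tag{2}$$

The unknown vector $\theta$ is thus both the target and the noise level.

**Definition 5.1** (Load of a probe)**.** For $\nu\ge0$ and $v\in\mathbb R^r$ let

$$\sigma_{x,\nu}(v)^2=\min\Big\{\sum_ax_a\nu_ah_a^2:\ \sum_ax_ah_a\psi_a=v\Big\}, \tag{3}$$

with value $+\infty$ if the constraint is infeasible. For $\Lambda\ge\rho$, the probe $x$ has *load at most $\Lambda$* if

$$\sum_bz_b\,\sigma_{x,\nu}(\psi_b)\le\sqrt{8\Lambda\max\{1,\|\nu\|\}}\qquad\text{for all }z\in P\text{ and }0\le\nu\le\nu^0 .$$

The first design controls the total noise over all directions.

**Lemma 5.2** (Lewis position of the safe polytope)**.** *The factorization can be chosen so that $\psi_a=w_a\phi_a$ with $w_a>0$, $|\phi_a|=1$ and $\|w\|=r$, and so that the matrices*

$$M_z=\sum_az_aw_a\phi_a\phi_a^T$$

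*satisfy $M_{x^{(1)}}=I$ for some $x^{(1)}\in P$. Moreover $\nu^0\le w$, and hence $\rho\le r$.*

We use these coordinates from now on. Under $x^{(1)}$ the opponent can still concentrate the noise on a few directions. The second design controls each direction separately, by imposing the flow constraints and the certificate (1) on matrices. Its variables are a plan $x\in P$, vectors $\xi_a\in\mathbb R^r$ for $a\in S$, and symmetric $r\times r$ matrices $J$, $(Z_a)_{a\in S_1}$ and $(Q_i)$, with one $Q_i$ per row of $F$.

$$
\begin{aligned}
\text{(SDP-P)}\qquad \max\ &\log\det J\\
\text{s.t. }& Z_a\succeq0\ \ \forall a\in S_1,\qquad \textstyle\sum_{a\in S_1}E[i,a]Z_a=e_iJ\ \ \forall i,\\
&\textstyle\sum_iF[i,j]Q_i\preceq\sum_{a\in S_1}A[a,j]Z_a\ \ \forall j,\qquad \sum_if_iQ_i\succeq(v^*-\varepsilon)J,\\
&\begin{pmatrix}Z_a&\xi_a\\ \xi_a^T&x_a\end{pmatrix}\succeq0\ \ \forall a\in S,\qquad \textstyle\sum_{a}\xi_a\psi_a^T=J .
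\end{aligned}
$$

**Lemma 5.3** (Matrix-valued certificate)**.** *SDP-P has an optimum, with plan $x^{(2)}\in P$ and matrix $J\succ0$. It satisfies:*

- *(i) $\sigma_{x^{(2)},\nu}(v)^2\le\|\nu\|\,v^TJ^{-1}v$ for all $\nu\ge0$ and all $v$;*
- *(ii) $\operatorname{tr}(M_z^2J^{-1})\le r$ for all $z\in P$.*

When an upper bound on the noise is known, a classical design suffices.

**Lemma 5.4** (Known noise envelope)**.** *For every coordinatewise positive $\bar\nu$ there is $x\in P$ such that $\sum_bz_b\sigma_{x,\nu}(\psi_b)\le\sqrt{r\|\bar\nu\|}$ for all $z\in P$ and $0\le\nu\le\bar\nu$.*

**Theorem 5.5** (Three-halves design)**.** *The safe probe $\frac12(x^{(1)}+x^{(2)})$ has load at most $r^{3/2}$. Some safe probe $x^\circ$ has load at most $D$. It depends only on the game and $\varepsilon$, and it is obtained from convex programs of polynomial size.*

The proof splits the spectrum of $M_z$ at a level $\beta$. The first design handles the small eigenvalues at cost $r\beta$, and the second handles the large ones at cost $r^2/\beta$. The two costs agree at $\beta=\sqrt r$.

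## 6 Payoff Intervals and Robust-Safe Deployment

The best scores in (3) depend on the noise level. We learn it from the same probe, in blocks of doubling size. Put

$$L=\lceil8\ln(N^2/\alpha)\rceil,\qquad k=\max\{1,\lceil\log_2\rho\rceil\}.$$

If $n<2^kL$, set $U_n=Y$. Otherwise start from $\nu=\nu^0$ and do the following for $j=k,k-1,\dots,1$.

1. Take $L$ fresh groups of $m_j=\lfloor n/(2^jL)\rfloor$ hands.
2. For each $b\in S$, let $h$ be the least-norm minimizer of (3) at $v=\psi_b$. Let $\hat\theta_b$ be a median of the $L$ group means of its score.
3. Set $\theta_b^\pm=\hat\theta_b\pm2\sigma_{x,\nu}(\psi_b)/\sqrt{m_j}$. If (3) is infeasible, use $\theta^-_b=0$ and $\theta^+_b=\nu^0_b$.
4. Replace $\nu$ by $\theta^+$, clipped coordinatewise to $[0,\nu^0]$.

The intervals of the last block define

$$U_n=\{y\in Y:\ \theta^-_b\le(Ay)_b\le\theta_b^+\ \text{ for all }b\in S\}.$$

For a nonempty set $U$, let $W(U)=\max_{z\in P}\max_{y,y'\in U}z^TA(y-y')$ be the largest width of a safe deployment.

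**Theorem 6.1** (Coverage and uniform width)**.** *Let $\alpha\in(0,1)$. For every probe $x$ and opponent $y^*$, there is an event of probability at least $1-\alpha$ on which $y^*\in U_n$. If $x$ has load at most $\Lambda$, then $W(U_n)\le64\sqrt{\Lambda L/n}$ on the same event.*

Combining the probe with these intervals gives the main result.

**Theorem 6.2** (Rate-optimal single-LP response)**.** *Fix any game as in Section 3, any $\varepsilon\ge0$, $\alpha\in(0,1)$ and $n\ge1$. Play $n$ hands with $x^\circ$, and let $(\hat x,\hat R)$ be the output of LP-R over $U_n$. Then:*

*(a) **(safety)** on every path, $\mathrm{expl}(x^\circ)\le\varepsilon$, $\mathrm{expl}(\hat x)\le\varepsilon$ and $\hat R\ge v^*$;*

*(b) **(validity and tightness)** for every $y^*\in Y$, with probability at least $1-\alpha$,*

$$V(y^*)-64\sqrt{\frac{\min\{N,\,r\rho,\,r^{3/2}\}\,L}{n}}\ \le\ \hat R\ \le\ \hat x^TAy^*;$$

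*(c) **(optimality)** let $\alpha\le1/4$ and take $N_0,r_0,\rho_0$ as in Theorem 4.1. Suppose a procedure using a pre-data stack guarantees $V(y^*)-\delta\le\hat R\le\hat x^TAy^*$ with probability at least $1-\alpha$, for all opponents in all games within those parameters. Then $\delta\ge c\min\{1,\sqrt{D_0/n}\}$.*

No cell count, minimum probability, or condition number enters (b). The cell box can be kept as well. Intersecting it with $U_n$, each at level $\alpha/2$, preserves (a) and preserves (b) with $L$ evaluated at $\alpha/2$.

## 7 Revised Probes and Disclosed Hands

Theorem 6.2 shows that, in the worst case, no pre-data stack improves on one probe by more than the logarithm. In terms of the opponent's tree the cost is $|S_2|^{3/2}/\delta^2$. Either of two changes removes the extra square root.

**Proposition 7.1** (One revision)**.** *Suppose $n\ge4096DL$. After the $n$ hands of Theorem 6.2, one can choose a second safe probe and play $n$ further hands. They give a polytope $U$ such that, with probability at least $1-2\alpha$, $y^*\in U$ and $W(U)\le8\sqrt{rL/n}$.*

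Two consecutive probes therefore reach gap $\delta$ with $O\big((r^{3/2}+r/\delta^2)L\big)$ hands.

**Proposition 7.2** (No censoring)**.** *Suppose every record also shows the opponent's last sequence. Let $L'=\lceil8\ln(|S_2|/\alpha)\rceil\le n$. Some safe pre-data probe gives a polytope $U$ such that, with probability at least $1-\alpha$, $y^*\in U$ and $W(U)\le6\sqrt{|S_2|L'/n}$.*

## REPRODUCIBILITY STATEMENT

The results are theoretical, and no experiments are reported. Appendix A proves every new statement. All convex programs are taken to be solved exactly.

## A PROOFS

**Proof of Theorem 4.1.** Use the game of Section 4.

*Parameters.* Quitting holds every hero plan to $0$. Hence $v^*=0$ and $P=X$ for all $\varepsilon$. The opponent has $3M+3$ sequences: the empty one, quit, stay, two signs per point, and one choice per line. Only the last $3M$ can have nonzero columns, so $r\le3M$. The set $S$ consists of the lines $\ell$ and the triples $(\ell,i,\eta)$ with $i\in\ell$ and $\eta=\pm1$, so $N=M(2s+1)$. Finally, $\nu^0_\ell\le\frac12$ and $\nu^0_{(\ell,i,\eta)}\le\frac1{2s}+\frac14$, which gives $\rho\le1+s/4$.

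Consider pairs $(d,M)$ with $d\ge2$ a power of two, $M$ a positive multiple of $m=d^2+d+1$, and

$$M(2s+1)\le N_0,\qquad 3M\le r_0,\qquad 1+s/4\le\rho_0 .$$

A plane of each such order exists, and $(2,7)$ qualifies. Take $d$ maximal and then $M$ maximal. A single plane of order $2d$ violates one of the three inequalities. Write $\gtrsim$ for inequality up to an absolute constant.

- If it violates the first, then $Ms\gtrsim N_0$.
- If it violates the second, then $Ms\ge m^{3/2}\gtrsim r_0^{3/2}$.
- If it violates the third, then $s\gtrsim\rho_0$. Since $(d,2M)$ violates the first or the second, $Ms\gtrsim\min\{N_0,r_0\rho_0\}$.

In all cases $Ms\gtrsim D_0$.

*Opponents and loss.* Put $\gamma=\min\{1/2,\sqrt{Ms/(48n)}\}$. For a line $\ell^*$ and $\omega\in\{\pm1\}^{\ell^*}$, consider the opponent who stays and always picks the decoy $\ell^*$. Its sign has mean $\gamma\omega_i$ at each $i\in\ell^*$ and mean zero elsewhere.

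Let $\mathrm{err}_i$ be the probability that $\hat x$ chooses $-\omega_i$ after line $\ell^*$ and point $i$. Set it to $1/2$ if $\hat x$ never picks $\ell^*$. Let $\mathrm{err}$ be the average over $i\in\ell^*$. Given line $\ell^*$, the value of $\hat x$ is $\frac34+\frac\gamma4-\frac\gamma2\mathrm{err}$. Given any other line, it is at most $\frac12+\frac\gamma4$. So $V(y^*)=\frac34+\frac\gamma4$, and $\frac14\ge\frac\gamma2$ yields

$$V(y^*)-\hat x^TAy^*\ge\tfrac\gamma2\,\mathrm{err}. \tag{4}$$

*Information.* Under a probe $x$, flipping $\omega_i$ affects only the cells that show the point $i$. For $\ell\ni i$, the winning and losing cells after $(\ell,i,\eta)$ have probabilities

$$x_{(\ell,i,\eta)}\Big(\frac{1\pm\gamma\eta\omega_i}{4s}+\frac14\mathbf 1\{\ell\ne\ell^*\}\Big).$$

The flip changes each bracket by $\gamma/(2s)$. Each bracket is at least $1/(8s)$ if $\ell=\ell^*$, and at least $1/4$ otherwise. Also $\sum_\eta x_{(\ell,i,\eta)}=x_\ell$. Bounding the Kullback–Leibler (KL) divergence by the $\chi^2$ divergence, one hand contributes at most

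$$\frac{4\gamma^2}{s}\,x_{\ell^*}+\frac{2\gamma^2}{s^2}\sum_{\ell\ni i}x_\ell .$$

Draw $\ell^*$, $\omega$ and $i\in\ell^*$ uniformly. Then $i$ is uniform over all points, so $\mathbb E\,x_{\ell^*}=1/M$ and $\mathbb E\sum_{\ell\ni i}x_\ell=s/M$. The average contribution is at most $6\gamma^2/(Ms)$, whatever $x$ is.

The law of the stack does not depend on the opponent. By the chain rule, the average KL divergence between the two laws of the stack and its records is at most $6n\gamma^2/(Ms)\le1/8$. The Pinsker and Jensen inequalities bound the average total variation by $1/4$.

A guess of $\omega_i$ errs with average probability at least $(1-\mathrm{TV})/2$, so $\mathbb E\,\mathrm{err}\ge3/8$. As $\mathrm{err}\le1$, this gives $\Pr(\mathrm{err}\ge1/8)\ge2/7$. The same bound then holds for some fixed $(\ell^*,\omega)$. By (4), the loss on that event is at least $\gamma/16\gtrsim\min\{1,\sqrt{D_0/n}\}$. □

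**Proof of Proposition 4.2.** Deal the hero a uniform private card from a deck of $4n^2$, and then play matching pennies with payoffs $0$ and $1$. Here $v^*=1/2$, every plan is safe, $r=2$ and $N=8n^2$. A pure opponent has $V(y^*)=1$.

With probability at least $1-\binom n2/(4n^2)\ge7/8$, no card repeats. Consider a probe used for $n_i\ge2$ hands. Its empirical cell frequencies then lie in $[0,1/n_i]$, and so do its cell probabilities under every $y\in Y$. With $K_i$ cells and level $\alpha_i$, the radius of the cell box is at least

$$\min\Big\{\frac{7\ln(8K_i/\alpha_i)}{3(n_i-1)},\ \sqrt{\frac{\ln(4K_i/\alpha_i)}{2n_i}}\Big\}\ge\frac1{n_i}.$$

The box therefore excludes no opponent, and $\hat R=v^*$. □

**Proof of Lemma 5.2.** Start from any rank factorization. Over symmetric $T\succ0$, maximize the concave function

$$\log\det T-\max_{z\in P}\sum_az_a|T\psi_a|. \tag{5}$$

By convexity some safe plan is positive on all of $S$, and the $\psi_a$ span $\mathbb R^r$. The second term is therefore a norm of $T$, and the maximum is attained.

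Near the maximizer, that term is a maximum of finitely many smooth convex functions, one per vertex of $P$. Stationarity gives a convex combination $x^{(1)}$ of maximizing vertices such that

$$T^{-1}=\tfrac12(TH+HT),\qquad H=\sum_ax^{(1)}_a\frac{\psi_a\psi_a^T}{|T\psi_a|}.$$

Since $T\succ0$, this linear equation in $H$ has the unique solution $H=T^{-2}$.

Put $w_a=|T\psi_a|$ and $\phi_a=T\psi_a/w_a$. Replace $\psi_a$ by $T\psi_a$ and $\vartheta$ by $T^{-1}\vartheta$. Then $M_{x^{(1)}}=THT=I$. The plan $x^{(1)}$ maximizes $\sum_az_aw_a$ over $P$, so taking traces gives $\|w\|=r$.

For $y\in Y$ we have $\vartheta(y)=M_{x^{(1)}}\vartheta(y)=\sum_ax^{(1)}_a(Ay)_a\phi_a$. Hence $|\vartheta(y)|\le (x^{(1)})^TAy\le1$ and $(Ay)_a\le w_a$. □

**Proof of Lemma 5.3.** *Feasible points.* Take $z\in P$ with a certificate $q$ as in (1). Set

$$x=z,\qquad J=M_z^2,\qquad Z_a=z_aM_z^2,\qquad Q_i=q_iM_z^2,\qquad \xi_a=z_aM_z\phi_a .$$

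The first two constraint lines are the scalar constraints on $(z,q)$ multiplied by $M_z^2\succeq0$. The block constraint holds by a Schur complement, because $M_z(I-\phi_a\phi_a^T)M_z\succeq0$. Finally, $\sum_a\xi_a\psi_a^T=M_z^2$. So $J=M_z^2$ is feasible for every $z\in P$. In particular $J=I$ is feasible.

*Existence.* The flow constraints give $0\preceq Z_a\preceq J$. The block constraint gives $\xi_a\xi_a^T\preceq x_aZ_a$, so $|\xi_a|^2\le\operatorname{tr}J$. Then $\operatorname{tr}J\le\sqrt{\operatorname{tr}J}\sum_aw_a$, which bounds $J$, $Z$ and $\xi$.

To bound $Q$, suppose $F^Tq\le0$ and $f^Tq\ge0$. For a strictly positive $y\in Y$ we have $y^TF^Tq=f^Tq\ge0$, which forces $F^Tq=0$. The sequence-form matrix $F$ has full row rank, so $q=0$. Every polyhedron $\{q:F^Tq\le C\mathbf 1,\ f^Tq\ge-C\}$ is therefore bounded. One such polyhedron contains $(v^TQ_iv)_i$ for all feasible points and all unit vectors $v$.

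The feasible set is thus compact. An optimum exists, and it has $\det J\ge1$.

*(i)* For $v\ne0$, apply the quadratic form of $v$ to the first two constraint lines and divide by $v^TJv$. By (1), the vector $(v^TZ_av/v^TJv)_{a\in S_1}$ lies in $P$. Hence

$$\sum_a\nu_aZ_a\preceq\|\nu\|J\qquad\text{for all }\nu\ge0 .$$

Put $h_a=v^TJ^{-1}\xi_a/x^{(2)}_a$. Where $x^{(2)}_a=0$ we have $\xi_a=0$ and put $h_a=0$. Then $\sum_ax^{(2)}_ah_a\psi_a^T=v^TJ^{-1}J=v^T$, and

$$\sum_ax^{(2)}_a\nu_ah_a^2\le v^TJ^{-1}\Big(\sum_a\nu_aZ_a\Big)J^{-1}v\le\|\nu\|\,v^TJ^{-1}v .$$

*(ii)* The feasible matrices $J$ form a convex set containing $M_z^2$. Optimality gives $\operatorname{tr}\big(J^{-1}(M_z^2-J)\big)\le0$. □

**Proof of Lemma 5.4.** Let $H_z=\sum_az_a\psi_a\psi_a^T/\bar\nu_a$, and let $x$ maximize $\log\det H_x$ over $P$. Then $H_x\succ0$, and optimality gives $\operatorname{tr}(H_zH_x^{-1})\le r$ for all $z\in P$.

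The choice $h_a=v^TH_x^{-1}\psi_a/\bar\nu_a$ is feasible in (3). It shows that $\sigma_{x,\nu}(v)^2\le v^TH_x^{-1}v$ whenever $\nu\le\bar\nu$. By Cauchy–Schwarz,

$$\sum_bz_b\sigma_{x,\nu}(\psi_b)\le\Big(\sum_bz_b\bar\nu_b\Big)^{1/2}\big(\operatorname{tr}(H_zH_x^{-1})\big)^{1/2}\le\sqrt{r\|\bar\nu\|}.\qquad\square$$

**Proof of Theorem 5.5.** Each of $N$, $r\rho$ and $r^{3/2}$ is at least $\rho$, because $1\le\rho\le r\le N$.

*Load $r^{3/2}$.* Let $x=\frac12(x^{(1)}+x^{(2)})$, fix $\nu\ge0$, and write $\sigma=\sigma_{x,\nu}$. If $h$ is feasible in (3) for $x^{(i)}$, then $x^{(i)}_ah_a/x_a$, read as zero where $x_a=0$, is feasible for $x$ at no more than twice the cost. So $\sigma^2\le2\sigma^2_{x^{(i)},\nu}$ for $i=1,2$.

For $x^{(1)}$, the choice $h_a=\phi_a^Tv$ is feasible since $M_{x^{(1)}}=I$. Its cost is $v^T\Sigma v$, where $\Sigma=\sum_ax^{(1)}_a\nu_a\phi_a\phi_a^T$ has trace at most $\|\nu\|$. Together with Lemma 5.3(i), this gives

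$$\sigma(v)^2\le2v^T\Sigma v,\qquad\sigma(v)^2\le2\|\nu\|\,v^TJ^{-1}v. \tag{6}$$

The function $\sigma$ is a seminorm, because feasible vectors $h$ can be added and scaled.

Fix $z\in P$. Let $\Pi$ project onto the eigenspaces of $M_z$ with eigenvalue above $\sqrt r$, and let $\Pi'=I-\Pi$. Then

$$\Pi'M_z\Pi'\preceq\sqrt r\,I,\qquad\Pi M_z\Pi\preceq M_z^2/\sqrt r .$$

Apply the first bound of (6) to $\Pi'\phi_b$ and the second to $\Pi\phi_b$. With Lemma 5.3(ii),

$$
\begin{aligned}
\sum_bz_bw_b\,\sigma(\Pi'\phi_b)^2&\le2\operatorname{tr}(\Pi'M_z\Pi'\,\Sigma)\le2\sqrt r\,\|\nu\|,\\
\sum_bz_bw_b\,\sigma(\Pi\phi_b)^2&\le2\|\nu\|\operatorname{tr}(\Pi M_z\Pi\,J^{-1})\le2\sqrt r\,\|\nu\| .
\end{aligned}
$$

Now $\sigma(\psi_b)\le w_b\big(\sigma(\Pi'\phi_b)+\sigma(\Pi\phi_b)\big)$ and $\sum_bz_bw_b\le r$. Cauchy–Schwarz gives

$$\sum_bz_b\sigma(\psi_b)\le2\sqrt r\,\big(2\sqrt r\,\|\nu\|\big)^{1/2}=\sqrt{8r^{3/2}\|\nu\|}.$$

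*Load $r\rho$.* Apply Lemma 5.4 with $\bar\nu=\nu^0$. This vector is positive because the rows in $S$ are nonnegative and nonzero, and $Y$ has a strictly positive point.

*Load $N$.* Let $x$ maximize $\sum_a\log x_a$ over $P$. Optimality gives $\sum_az_a/x_a\le N$ for all $z\in P$. Taking $h_a=\mathbf 1\{a=b\}/x_b$ shows that $\sigma_{x,\nu}(\psi_b)^2\le\nu_b/x_b$. Cauchy–Schwarz gives $\sum_bz_b\sigma_{x,\nu}(\psi_b)\le\sqrt{N\|\nu\|}$.

Let $x^\circ$ be the probe with the smallest of the three bounds.

*Size of the programs.* By (1), $P$ has a linear description of polynomial size, so $S$, $\nu^0$ and $\rho$ come from linear programs. Dualizing the inner LP turns (5) into a convex program of polynomial size. Given its solution, any $x\in P$ with $M_x=I$ serves as $x^{(1)}$, and this is a linear feasibility problem. The other programs have polynomial size as written. □

**Proof of Theorem 6.1.** If $n<2^kL$, then $U_n=Y$ covers $y^*$ and $W(U_n)\le1$. The claimed bound exceeds $1$ in this case, since $2^k\le2\rho\le2\Lambda$. Assume now that $n\ge2^kL$. The blocks use at most $n$ hands, and $m_j\ge n/(2^{j+1}L)$.

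*Coverage.* Condition on the blocks processed before block $j$, and suppose the current envelope satisfies $\nu\ge\theta$. Fix $b$ with (3) feasible; the other intervals always cover. By (2), the score has mean $\sum_ax_ah_a\psi_a^T\vartheta(y^*)=\theta_b$ and variance at most $\sigma_{x,\nu}(\psi_b)^2$.

By Chebyshev's inequality, a group mean misses $\theta_b$ by more than $2\sigma_{x,\nu}(\psi_b)/\sqrt{m_j}$ with probability at most $1/4$. The median misses only if at least half of the groups do. By Hoeffding's inequality, this has probability at most $e^{-L/8}\le\alpha/N^2$.

If all intervals of a block cover, the next envelope again dominates $\theta$. The initial envelope does so by definition. There are $N$ intervals in each of $k\le N$ blocks. A union bound over the first failure shows that all of them cover with probability at least $1-\alpha$. On this event $y^*\in U_n$.

*Width.* Put $\tau=16\sqrt{\Lambda L/n}$. If $\tau>1/4$, then $W(U_n)\le1<4\tau$, as claimed. Let $\tau\le1/4$ and work on the coverage event.

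We show that the envelope entering block $j$ has $\|\nu\|\le2^j$. This holds for $j=k$, since $\rho\le2^k$. If it holds for $j$, the load bound gives

$$\|\theta^+-\theta^-\|\le4\sqrt{8\Lambda2^j/m_j}\le2^j\tau. \tag{7}$$

The next envelope is at most $\theta+(\theta^+-\theta^-)$ coordinatewise. Its norm is thus at most $1+2^j\tau$, which is at most $2^{j-1}$ for $j\ge2$. This completes the induction.

For $z\in P$ and $y,y'\in U_n$, inequality (7) at $j=1$ gives

$$z^TA(y-y')\le\sum_bz_b(\theta_b^+-\theta_b^-)\le2\tau.\qquad\square$$

**Proof of Theorem 6.2.** Part (a) follows from Theorems 5.5 and 3.1 and the Nash fallback.

For (b), work on the event of Theorem 6.1 with $\Lambda=D$. Since $y^*\in U_n$, we have $\hat R=\min_{y\in U_n}\hat x^TAy\le\hat x^TAy^*$. If $z\in P$ attains $V(y^*)$, then

$$\hat R\ge\min_{y\in U_n}z^TAy\ge V(y^*)-W(U_n).$$

For (c), the assumed guarantee gives $\Pr\big(V(y^*)-\hat x^TAy^*>\delta\big)\le1/4<2/7$ for every opponent. Theorem 4.1 yields the bound on $\delta$. □

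**Proof of Proposition 7.1.** The hypothesis says that $\tau\le1/4$ in the proof of Theorem 6.1. On its coverage event, the final envelope satisfies $\nu\ge\theta$ and $\|\nu\|\le1+2\tau\le3/2$. The vector $\bar\nu=\nu+\nu^0/(2\rho)$ is positive on every path and has norm at most $2$ on this event.

Play the probe of Lemma 5.4 for $\bar\nu$. Run one block with envelope $\bar\nu$ and $L$ groups of $m=\lfloor n/L\rfloor\ge n/(2L)$ hands. Given the first event, its intervals all cover with probability at least $1-\alpha$. They define a polytope with $W(U)\le4\sqrt{2r/m}\le8\sqrt{rL/n}$. □

**Proof of Proposition 7.2.** Put $c_j(z)=\sum_{t:\,b_t=j}p(t)z_{a_t}$. Then $0\le(A^Tz)_j\le c_j(z)$, and $\sum_jc_j(z)y_j=1$ for all $y\in Y$. Discard every $j$ for which $c_j$ vanishes on $P$. Let $x$ maximize $\sum_j\log c_j(x)$ over $P$, so that $\sum_jc_j(z)/c_j(x)\le|S_2|$ for all $z\in P$.

The statistic $\mathbf 1\{b_t=j\}/c_j(x)$ has mean $y^*_j$ and second moment $y^*_j/c_j(x)$. Let $\hat y_j$ be its median of means over $L'$ groups of $m=\lfloor n/L'\rfloor$ hands. Let $U$ consist of the plans $y\in Y$ with

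$$(\hat y_j-y_j)^2\le\frac{4y_j}{m\,c_j(x)}\qquad\text{for all }j .$$

Each condition confines $y_j$ to an interval, so $U$ is a polytope. The coverage argument of Theorem 6.1 gives $\Pr(y^*\in U)\ge1-\alpha$. For $y\in U$ and $z\in P$, Cauchy–Schwarz gives

$$\sum_jc_j(z)\,|\hat y_j-y_j|\le\frac2{\sqrt m}\Big(\sum_jc_j(z)y_j\Big)^{1/2}\Big(\sum_j\frac{c_j(z)}{c_j(x)}\Big)^{1/2}\le2\sqrt{|S_2|/m}.$$

Hence $W(U)\le4\sqrt{|S_2|/m}\le6\sqrt{|S_2|L'/n}$. □

## B CONCLUSION

One safe probe, chosen from the rules of the game alone, lets LP-R certify the best safe value to within $\delta$ after $O\big(\min\{N,r\rho,r^{3/2}\}\log(2N/\alpha)/\delta^2\big)$ hands. In the worst case, no pre-data procedure improves on this by more than the logarithm. Three questions remain open: the exact logarithmic factor, the cost of a bounded number of revisions at constant accuracy, and the optimal exponent when all actions are public and the betting tree grows.
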